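# ADVANTAGE ERRORS TELESCOPE: A SHORT PROOF OF THE TURN-LEVEL BOUND FOR CATEGORICAL CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analysis of Distributional Critic Guided Policy Optimization (DCGPO) bounds the mean-squared advantage error of a categorical critic by $4(\varepsilon_{\rm stat}+2R\sqrt{\varepsilon_{\rm stat}})/(1-\gamma)$. Its proof passes from regression error to the Bellman residual of an averaged critic, then to Q-function error, and finally to advantage error. We give a shorter proof that goes directly from the first quantity to the last. One application of Jensen's inequality bounds the advantage error of each iterate by a multiple of its regression error plus the decrease in state-value error, and these decreases telescope. For the same algorithm and assumptions, the argument gives the stronger bound $\varepsilon_{\rm stat}/(1-\gamma)$. The proof is elementary and self-contained.

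## 1 INTRODUCTION

Critics for multi-turn language agents are often trained at the level of whole turns and used to supply advantages to the actor. Zhou et al. (2024) bounded the error of these advantages for scalar fitted policy evaluation. The DCGPO paper (Anonymous, 2026, Theorems 1 and 2) proves a bound of the same form for a categorical critic trained by cross-entropy. That result is the subject of this work.

The DCGPO proof obtains advantage accuracy from accuracy of the entire Q-function. Contraction analyses of fitted evaluation also control the entire Q-function or return distribution (Wu et al., 2023; van der Laan & Kallus, 2026). However, the Q-function error includes a state-value component that cancels in the advantage. Controlling this component adds steps to the proof and weakens the conclusion.

We instead use the state-value error as a potential function, which needs to be bounded only at initialization. Our contributions are the following:

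- First, we prove a one-step inequality in which the state-value error appears with coefficient one on both sides.
- Second, we combine it with a classical likelihood argument, proved here in full, to obtain the DCGPO theorem from two short lemmas.
- Third, we show that this proof removes the square-root term and the factor 4, and that the constant in the one-step inequality is optimal.

## 2 PRELIMINARIES

**Turn-Level MDP.** Fix an MDP with discount $\gamma\in(0,1)$, an initial distribution, and a stationary policy $\pi$. Rewards and transitions may be random. Given $(x,a)$, let $(r,x')$ be the reward and next state, and let $a'\sim\pi(\cdot\mid x')$. For bounded measurable $f$, define

$$V_f(x)=\mathbb E_{a\sim\pi(\cdot\mid x)}f(x,a),\qquad A_f=f-V_f,\qquad \mathcal T^\pi f(x,a)=\mathbb E[r+\gamma V_f(x')\mid x,a].$$

The true Q-function satisfies $Q^\pi=\mathcal T^\pi Q^\pi$. Taking $f=Q^\pi$ gives the true value $V^\pi$ and advantage $A^\pi$.

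**Discounted Occupancy.** Let $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(x_t,a_t)$, and write $\|\cdot\|$ for the $L^2(d^\pi)$ norm. Dropping the $t=0$ term shows that every function $h\ge0$ of the state satisfies

$$\gamma\,\mathbb E_{(x,a)\sim d^\pi}\mathbb E[h(x')\mid x,a]\le\mathbb E_{(x,a)\sim d^\pi}h(x).\tag{1}$$

## 3 A PRELIMINARY STUDY OF ERROR PROPAGATION

How much is lost by bounding advantage error through Q-function error? We examine two critics, writing $\varepsilon=\|f-\mathcal T^\pi f\|^2$ for the squared Bellman residual.

**A Constant Shift.** Let $f=Q^\pi+c$. Then $\varepsilon=(1-\gamma)^2c^2$, so $\|f-Q^\pi\|^2=\varepsilon/(1-\gamma)^2$. The advantage error is zero.

**A Single Fork.** At the initial state $x_0$, the policy chooses uniformly between actions $+$ and $-$, which lead to absorbing states $x_+$ and $x_-$. All rewards are zero. Let $f(x_0,\pm)=\pm1$ and $f(x_\pm,\cdot)=\pm1$. The residual has magnitude $1-\gamma$ everywhere. The advantage error has magnitude one at $x_0$ and vanishes elsewhere. Since $x_0$ has occupancy $1-\gamma$,

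$$\|A_f-A^\pi\|^2=1-\gamma=\varepsilon/(1-\gamma).\tag{2}$$

**Observations and Motivation.** Squared Q-function error can exceed the squared residual by two factors of the horizon. In these examples, squared advantage error exceeds it by at most one. The explanation is that a Bellman backup averages over the next action, so it passes on only the state-value part of an error. This suggests keeping the two parts separate throughout the proof.

## 4 METHOD

### 4.1 Turn-Level Advantage Bound

Categorical fitted policy evaluation performs $K$ cross-entropy regressions over a finite class $\mathcal P$, each on $M$ fresh transitions, and averages the iterates. Returns lie in $[0,R]$, and the data cover $d^\pi$ with density ratio at most $C_{\nu,\pi}$. Assumptions 1–4 in Appendix B state the conditions, which are those of Anonymous (2026). As in that paper, set

$$\varepsilon_{\rm stat}=C_{\nu,\pi}R^2\left(\frac1K+\frac{2\log(|\mathcal P|K/\delta)}{M}\right).\tag{3}$$

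**Theorem 1 (Advantage Bound for Categorical Critics; Informal)** *Under Assumptions 1–4, with probability at least $1-\delta$, the advantage $\bar A$ induced by the mean of the averaged critic satisfies*

$$\|\bar A-A^\pi\|^2\le\frac{\varepsilon_{\rm stat}}{1-\gamma}\le\frac4{1-\gamma}\left(\varepsilon_{\rm stat}+2R\sqrt{\varepsilon_{\rm stat}}\right).$$

The rightmost expression is the DCGPO bound.

### 4.2 State-Value Error as a Potential

Let $q_k$ be the mean of the $k$-th iterate and let $W_k=\|V_{q_k}-V^\pi\|^2$. The proof rests on the inequality

$$\|A_{q_k}-A^\pi\|^2\le W_{k-1}-W_k+\frac{\|q_k-\mathcal T^\pi q_{k-1}\|^2}{1-\gamma}.$$

It comes from Jensen's inequality with weights $1-\gamma$ and $\gamma$. The weight $\gamma$ is exactly the factor that (1) absorbs, which is why $W_{k-1}$ has coefficient one. Summing over $k$ leaves only $W_0\le R^2$ and the total regression error. Appendix B contains the formal statement and the complete proof.

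## 5 COMPARISON WITH EXISTING PROOFS

We consider three questions: (1) Which steps of the original proof disappear? (2) Would a standard contraction argument be as simple? (3) Does the simplification lose any strength?

**The original proof.** Table 1 compares the two arguments. The statistical idea is the same in both. The main simplification is in what follows it.

Table 1: Steps in Anonymous (2026, Appendix D) and their counterparts here.

| Original proof | This proof |
|---|---|
| Mean preservation, likelihood bound, and conversion through Hellinger and total variation distances | The same argument, condensed into Lemma 1 |
| Union bounds over candidates and over iterations | One union bound |
| Bellman residual bound for the averaged critic | Not needed |
| Self-bounding inequality for the Q-function error | Not needed |
| Cross term controlled by Cauchy–Schwarz and the value range | No cross term arises |
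| Transfer from Q-function error to advantage error | Lemma 2, summed over $k$ |

**The contraction argument.** The shortest alternative we can assemble from the literature combines the regression bound with the fact that $\mathcal T^\pi$ is a $\sqrt\gamma$-contraction in $L^2(d^\pi)$ (Wu et al., 2023; van der Laan & Kallus, 2026). Proving that contraction already requires Jensen's inequality and (1), the only two inequalities in our Lemma 2. One must then solve a recursion for $\|q_k-Q^\pi\|$, convert $1-\sqrt\gamma$ to $1-\gamma$, and pass to advantages. Squaring produces $(1-\gamma)^{-2}$, so reaching the DCGPO bound also requires trading one power of the error for $R$. Our argument replaces these steps by Pythagoras' identity and a telescoping sum.

**Strength.** The new bound is smaller than the original for every choice of parameters. With $N=MK$ transitions and the other parameters fixed, taking $K\asymp M\asymp\sqrt N$ makes it $O(N^{-1/2})$. The original right-hand side is at least of order $N^{-1/4}$ for every split of $N$. We do not claim that our rate in $N$ is optimal.

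## 6 CONCLUSIONS

The advantage bound for categorical fitted policy evaluation follows from one likelihood estimate and one telescoping inequality. Treating state-value error as a potential shortens the proof and removes the square-root term. Like the original theorem, the result concerns idealized evaluation of a fixed policy and does not cover the full DCGPO training loop.

## A RELATED WORK

**Fitted and distributional policy evaluation.** The setting, algorithm, and target theorem are from Anonymous (2026), who build on the scalar analysis of Zhou et al. (2024). Averaged fitted evaluation appears earlier in Zhou et al. (2023), and the categorical projection is due to Bellemare et al. (2017). Wu et al. (2023) analyze fitted likelihood estimation through a contraction in an occupancy-averaged Wasserstein metric. Van der Laan & Kallus (2026) use the scalar contraction in occupancy norms. Our Lemma 1 is the classical Bhattacharyya argument for maximum likelihood (Kailath, 1967; Zhang, 2006), with soft labels handled by convexity as in Anonymous (2026, Lemma 2). We claim no novelty for it.

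**Advantage error and variance decompositions.** Ollivier (2018) relates advantage error to the Dirichlet norm of the value error. Cheikhi & Russo (2023) show that temporal-difference estimates of advantages can depend on a shorter effective horizon than direct estimates. Lemma 2 is related to the Bellman equation for the variance (Sobel, 1982) and to its use for saving a horizon factor (Azar et al., 2013). It is also related to the bound of Bisi et al. (2019) on return variance by per-step reward variance. Telescoping a squared distance and then averaging is standard in online optimization (Zinkevich, 2003). We have not found Lemma 2, or its application to fitted evaluation, in earlier work.

## B PROOF OF THE TURN-LEVEL ADVANTAGE GUARANTEE

### B.1 Notation and Assumptions

We use the notation of Section 2. Let $\mathcal P$ be a nonempty finite set of measurable maps from state-action pairs to the simplex $\Delta_J$. Vectors in $\Delta_J$ are identified with distributions on atoms $z_1,\dots,z_J$, and $q_p=\sum_jz_jp_j$ denotes the mean of $p$.

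**Assumption 1 (Range and Projection)** *All rewards lie in $[0,1]$, and $0=z_1<\dots<z_J=R$ with $R\ge1/(1-\gamma)$. For $y\in[z_j,z_{j+1}]$, the projection $\Phi\delta_y$ is the distribution on $\{z_j,z_{j+1}\}$ with mean $y$.*

Thus $Q^\pi$, $q_p$, and $r+\gamma z_j$ all lie in $[0,R]$. The label built from $p$ and its conditional expectation are

$$w_p=\sum_jp_j(x',a')\,\Phi\delta_{r+\gamma z_j},\qquad \mathcal T^\pi_\Phi p(x,a)=\mathbb E[w_p\mid x,a].$$

The distribution $w_p$ has mean $r+\gamma q_p(x',a')$, so $\mathcal T^\pi_\Phi p$ has mean $\mathcal T^\pi q_p$.

**Assumption 2 (Completeness)** *The operator $\mathcal T^\pi_\Phi$ maps $\mathcal P$ into itself.*

**Assumption 3 (Coverage)** *The data distribution $\nu$ satisfies $d^\pi\le C_{\nu,\pi}\,\nu$ as measures, with $C_{\nu,\pi}<\infty$.*

Comparing total masses gives $C_{\nu,\pi}\ge1$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

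**Assumption 4 (Sampling and Optimization)** *The class $\mathcal P$ does not depend on the data. Each iteration receives $M$ fresh i.i.d. tuples $(x,a,r,x',a')$, with $(x,a)\sim\nu$ and the rest drawn from the MDP and $\pi$. Each empirical loss is minimized exactly.*

### B.2 Categorical Fitted Policy Evaluation

**Algorithm 1** (Anonymous, 2026, Algorithm 3)

1. Choose $p_0\in\mathcal P$ independently of the data.
2. For $k=1,\dots,K$, let $u_i=(x_i,a_i)$ and let $w_i$ be the label $w_{p_{k-1}}$ of the $i$-th fresh tuple. With the convention $0\log0=0$, choose
$$p_k\in\arg\min_{p\in\mathcal P}\ -\sum_{i=1}^M\sum_jw_{i,j}\log p_j(u_i).$$
3. Output the mixture $\bar p=K^{-1}\sum_{k=1}^Kp_k$ and its mean $\bar Q=q_{\bar p}$.

The proof uses only that, given the past, the pairs $(u_i,w_i)$ are i.i.d. with $u_i\sim\nu$, $w_i\in\Delta_J$, and $\mathbb E[w_i\mid u_i]=\mathcal T^\pi_\Phi p_{k-1}(u_i)$. It therefore also covers the variant with labels $\Phi\delta_{r+\gamma z'}$, where $z'\sim p_{k-1}(x',a')$.

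### B.3 From Categorical Learning to Advantage Error

**Lemma 1 (Inaccurate Steps Are Unlikely)** *Under Assumptions 1, 2, and 4, for every $k$ and every $p\in\mathcal P$,*

$$\Pr(p_k=p\mid p_0,\dots,p_{k-1})\le\exp\left(-\frac{M}{2R^2}\,\|q_p-\mathcal T^\pi q_{p_{k-1}}\|_\nu^2\right).$$

*Proof.* Condition on $p_0,\dots,p_{k-1}$. Put $p^*=\mathcal T^\pi_\Phi p_{k-1}\in\mathcal P$ and $\rho=\sum_j\sqrt{p_jp^*_j}$. If $p_k=p$, the loss of $p$ is at most that of $p^*$. Exponentiating and applying the weighted AM–GM inequality gives

$$1\le\prod_{i}\prod_j\left(\frac{p_j(u_i)}{p_j^*(u_i)}\right)^{w_{i,j}/2}\le\prod_{i}\sum_jw_{i,j}\sqrt{\frac{p_j(u_i)}{p^*_j(u_i)}}.$$

Here $0^0=1$, and $j$ ranges over the support of $p^*(u_i)=\mathbb E[w_i\mid u_i]$, which almost surely contains the support of $w_i$. The $M$ factors on the right are independent, each with expectation $\mathbb E_\nu\rho$. By Markov's inequality, the event $p_k=p$ has probability at most $(\mathbb E_\nu\rho)^M\le e^{-M\,\mathbb E_\nu[1-\rho]}$. Finally, Cauchy–Schwarz gives, pointwise,

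$$(q_p-q_{p^*})^2=\Big(\sum_j\big(z_j-\tfrac R2\big)\big(\sqrt{p_j}-\sqrt{p_j^*}\big)\big(\sqrt{p_j}+\sqrt{p_j^*}\big)\Big)^2\le\frac{R^2}4(2-2\rho)(2+2\rho)\le2R^2(1-\rho).$$

Since $q_{p^*}=\mathcal T^\pi q_{p_{k-1}}$, the claim follows. □

**Lemma 2 (One-Step Advantage Inequality)** *For all bounded measurable $f$ and $g$,*

$$\|A_f-A^\pi\|^2+\|V_f-V^\pi\|^2\le\frac{\|f-\mathcal T^\pi g\|^2}{1-\gamma}+\|V_g-V^\pi\|^2.$$

*Proof.* Put $b=f-\mathcal T^\pi g$ and $v=V_g-V^\pi$. Since $Q^\pi=\mathcal T^\pi Q^\pi$, Jensen's inequality gives

$$(f-Q^\pi)^2=\Big((1-\gamma)\frac b{1-\gamma}+\gamma\,\mathbb E[v(x')\mid x,a]\Big)^2\le\frac{b^2}{1-\gamma}+\gamma\,\mathbb E[v(x')^2\mid x,a].$$

Integrate against $d^\pi$. By (1), the last term contributes at most $\|v\|^2$. On the left, $f-Q^\pi=(A_f-A^\pi)+(V_f-V^\pi)$. These summands are orthogonal, because the first has mean zero given $x$ and the second depends only on $x$. □

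### B.4 The Turn-Level Advantage Bound

**Theorem 2 (Advantage Bound for Categorical Critics)** *Suppose Assumptions 1–4 hold, and let $K,M\ge1$ and $\delta\in(0,1)$. Let $\bar Q$ be the output of Algorithm 1, let $\bar A=A_{\bar Q}$, and define $\varepsilon_{\rm stat}$ by (3). With probability at least $1-\delta$,*

$$\mathbb E_{d^\pi}\big[(\bar A-A^\pi)^2\big]\le\frac{R^2}K+\frac{2C_{\nu,\pi}R^2}{(1-\gamma)M}\left(\log|\mathcal P|+\frac{\log(1/\delta)}K\right)\le\frac{\varepsilon_{\rm stat}}{1-\gamma}.\tag{4}$$

*In particular, the error is at most $\frac4{1-\gamma}\big(\varepsilon_{\rm stat}+2R\sqrt{\varepsilon_{\rm stat}}\big)$, which is Theorem 2 of Anonymous (2026).*

*Proof.* Write $q_k=q_{p_k}$ and $S=\sum_{k=1}^K\|q_k-\mathcal T^\pi q_{k-1}\|_\nu^2$, and condition on $p_0$. Each of the $|\mathcal P|^K$ possible sequences $(p_1,\dots,p_K)$ determines a value of $S$. Multiplying the bounds of Lemma 1 shows that the sequence occurs with probability at most $e^{-MS/(2R^2)}$. Hence each sequence violating

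$$S\le\frac{2R^2}M\log\frac{|\mathcal P|^K}\delta\tag{5}$$

has probability less than $\delta/|\mathcal P|^K$, so (5) holds with probability at least $1-\delta$.

Now apply convexity, then sum Lemma 2 over $(f,g)=(q_k,q_{k-1})$ and use Assumption 3:

$$\|\bar A-A^\pi\|^2\le\frac1K\sum_{k=1}^K\|A_{q_k}-A^\pi\|^2\le\frac1K\left(\|V_{q_0}-V^\pi\|^2+\frac{C_{\nu,\pi}\,S}{1-\gamma}\right).$$

Substituting $\|V_{q_0}-V^\pi\|\le R$ and (5) gives the first inequality in (4). The second holds because $C_{\nu,\pi}\ge1$ and $K\ge1$. □

**Optimality of the propagation constant.** Taking $g=f$ in Lemma 2 shows that every bounded critic satisfies $\|A_f-A^\pi\|^2\le\|f-\mathcal T^\pi f\|^2/(1-\gamma)$. The example in (2) attains equality, so the constant $1/(1-\gamma)$ in Lemma 2 cannot be reduced for any $\gamma\in(0,1)$.
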